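# FINITE MEMORY AND LOSS ESTIMATES FOR STOCHASTIC CONTROL PROBLEMS WITH MAXIMUM COST

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Optimal controls for an expected maximum cost use the running maximum as an additional state variable. We ask what is lost when this variable is replaced by a register with $m$ states, updated from two consecutive samples of the trajectory. Consider all problems with Lipschitz dynamics, Lipschitz costs in $[0,1]$, a given initial point and value at most $\varepsilon$. Let $\Lambda_m(\varepsilon)\varepsilon$ be the worst optimal cost with such a register. We prove that $\Lambda_m(\varepsilon)=(\log^*(1/\varepsilon)-\log^*m)^++O(1)$ whenever $m\ge 7^{\log^*(1/\varepsilon)}$. For fixed $m$ our bounds do not match. They show that the loss is unbounded, and that $2\cdot6^k$ states reduce it to the order of a $k$-fold iterated logarithm. The upper bounds allow degenerate diffusions and have absolute constants. The lower bounds come from planar Brownian motions with controlled drift, depending on $m$ and $\varepsilon$.

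**Keywords:** maximum cost, finite-memory control, dynamic programming, iterated logarithm, reachable sets under state constraints.

## 1. INTRODUCTION

Let $X^u$ solve the controlled equation

$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,d\mathcal B(t),\qquad X(0)=x_0, \tag{1.1}$$

and define the cost and the value by

$$J(u)=\mathbb E\Big[f(X^u(T))\vee\max_{0\le t\le T}g(X^u(t))\Big],\qquad v=\inf_{u\in\mathcal U}J(u). \tag{1.2}$$

Dynamic programming applies once the running maximum $y$ is added to the state. This approach goes back to Heinricher and Stockbridge [5], Barron [2], and Barles, Daher and Romano [1]. Bokanowski, Picarelli and Zidani [4] derive the resulting oblique derivative problem directly, discretize it, and use it to compute reachable sets. See [8] for an infinite horizon.

A controller obtained from the scheme of [4] stores an index of the $y$-grid. Most experiments there use only ten grid steps in $y$, and the results are reported to be insensitive to this number. This suggests our question: *how much of the running maximum does a controller need to remember?*

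Near the reachable set the value is small, so we measure the loss by a ratio. If the costs lie in $[0,1]$ and $v\le\varepsilon$, a geometric grid with about $\log(1/\varepsilon)$ points achieves cost $O(\varepsilon)$. We show that much less memory suffices. For a large fixed integer $R$ and small $\varepsilon$, the number of memory states needed in the worst case to achieve cost $R\varepsilon$ is

$$\underbrace{\log\log\cdots\log}_{R+O(1)\ \text{times}}\,(1/\varepsilon).$$

Thus each additional unit of loss buys one more logarithm, and no fixed memory gives a bounded loss. Here the controller is designed for a given initial point, and its memory is updated from two consecutive samples of the state.

It is known that policies for maximum-type criteria need memory. Veviurko, Böhmer and de Weerdt [13] give an example in discrete time. Poiani, Bernasconi and Celli [12] prove a constant gap between Markov and general policies for the best of several rollouts. Berker et al. [3] bound the value of perfect recall in terms of parameters of a game tree. For repeated reachability, Kiefer et al. [7] show that Markov strategies fail and that one extra bit suffices. We know of no published estimate of the trade-off between memory and loss for (1.2), beyond what rounding $y$ gives.

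Two classical ideas enter the proofs. Lemma 3.2 uses Whittle's retirement option [14]. The lower bound starts from the rent-or-buy problem [6] with several purchase levels [11].

Section 2 gives the setting and the results. Section 3 sets up dynamic programming for controlled chains. The upper bound is proved in Section 4 and the lower bound in Section 5. Appendix A realizes finite chains by planar diffusions.

## 2. FORMULATION OF THE PROBLEM

**2.1. Setting and preliminary results.** Let $\mathcal B$ be a Brownian motion for a filtration $(\mathcal F_t)$. Let $\mathcal U$ be the set of progressively measurable controls with values in a compact subset $U$ of a Euclidean space. We assume:

**(H1)** $b$ and $\sigma$ are continuous, and Lipschitz in $x\in\mathbb R^d$ uniformly in $(t,u)$.

**(H2)** $f,g:\mathbb R^d\to[0,1]$ are Lipschitz.

Set $h=T/N$ and $t_i=ih$. A *controller with $m$ modes* consists of an initial mode $q_0$ and Borel maps $\alpha_i,\phi_i$, acting by

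$$u(t)=\alpha_i(X(t_i),q_i)\ \text{ on }[t_i,t_{i+1}),\qquad q_{i+1}=\phi_i(X(t_i),q_i,X(t_{i+1}))\in\{1,\dots,m\}.$$

Apart from its mode, it has no record of anything more than one step old. Let $v_m^N$ be the infimum of $J$ over these controllers, and put $v_m=\limsup_{N\to\infty}v_m^N$.

We need a standard approximation (compare [9, Chapter 3]). Let $U_N$ be a finite $1/N$-net of $U$, and let $J^N$ be the cost (1.2) with the maximum restricted to grid times. Let $v^N$ be the infimum of $J^N$ over adapted $U_N$-valued controls that are constant on each $[t_i,t_{i+1})$.

**Lemma 2.1.** *Under (H1)-(H2), $\sup_u|J(u)-J^N(u)|\to0$ and $\limsup_Nv^N\le v$.*

*Proof.* The usual moment estimates give $\mathbb E\max_i\sup_{[t_i,t_{i+1}]}|X-X(t_i)|^4=O(h)$, uniformly in $u$. This proves the first claim. Given $u$, let $u^N$ be, on each interval after the first, a point of $U_N$ nearest to the mean of $u$ over the preceding interval. Then $u^N\to u$ in $L^2(dt\otimes\mathbb P)$. Dominated convergence and Gronwall's lemma give $\mathbb E\sup_t|X^{u^N}-X^u|^2\to0$. $\square$

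**2.2. Summary of the main results.** Write $\log^{(k)}$ for the $k$-th iterate of $x\mapsto1\vee\log x$. For $x\ge1$, let $\log^*x$ be the least $k\ge0$ with $\log^{(k)}x=1$. For $0<\varepsilon<1$ define

$$\Lambda_m(\varepsilon)=\sup\{v_m/\varepsilon:\ \text{(H1)-(H2) hold and }v\le\varepsilon\}.$$

The supremum is over all dimensions, horizons, data and initial points. Throughout, $C$ denotes an absolute constant.

**Theorem 2.2.** *Assume (H1)-(H2) and $v\le\varepsilon<1$. For every integer $k\ge1$:*

*(i) if $m\ge C\,6^k\log^{(k)}(1/\varepsilon)$, then $v_m\le(k+C)\,\varepsilon$;*

*(ii) if $m\ge2\cdot6^k$, then $v_m\le C\big(k+\log^{(k)}(1/\varepsilon)\big)\,\varepsilon$.*

**Theorem 2.3.** *Let $m\ge1$, $0<\varepsilon<1$ and $\ell=\log^*(1/\varepsilon)$. There is a problem with $d=2$, $\sigma=I$, $U=[-1,1]$, a smooth bounded Lipschitz drift, and $f(x)=g(x)=1\wedge x_1^+$, such that*

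$$v\le\varepsilon,\qquad \liminf_{N\to\infty} v_m^N\ge\big(\ell-\log^*(m\vee\ell)-7\big)\,\varepsilon .$$

**Corollary 2.4.** *(a) Uniformly for $m\ge7^{\log^*(1/\varepsilon)}$,*

$$\Lambda_m(\varepsilon)=\big(\log^*(1/\varepsilon)-\log^*m\big)^++O(1).$$

*(b) There is an absolute integer $C$ with the following property. For each integer $R>C$ and all sufficiently small $\varepsilon$, the least $m$ with $\Lambda_m(\varepsilon)\le R$ lies between $\log^{(R+C)}(1/\varepsilon)$ and $\log^{(R-C)}(1/\varepsilon)$.*

*(c) For each fixed $m$, $\Lambda_m(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

*Proof.* Parts (b), (c) and the lower bound in (a) follow directly from the two theorems. For the upper bound in (a), take $k=1\vee(\ell-\log^*m+2)$. If $m$ is large, then $\log^{(k)}(1/\varepsilon)\le\log m$ and $6^k\le36\,m^{\log6/\log7}$, so Theorem 2.2(i) applies. If $m$ is bounded, then so is $1/\varepsilon$, and $v_m\le1$ suffices. $\square$

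*Remark 2.5.* The exact growth of $\Lambda_m(\varepsilon)$ for fixed $m$ is not determined here. Also, the results concern the memory used while the system runs. The design of our controllers still uses value functions that depend on $y$.

**2.3. Motivation: reachability.** For a target $\mathcal C$ and a constraint set $\mathcal K$, take $f=1\wedge d_{\mathcal C}$ and $g=1\wedge d_{\mathcal K}$. Then $v$ is the level-set function of [4] with truncated distances. It measures the smallest expected violation of the two requirements. Theorem 2.3 is of this type, with $\mathcal C=\mathcal K$ a half-plane.

## 3. DYNAMIC PROGRAMMING FOR CONTROLLED CHAINS

**3.1. Definitions.** A *chain problem* consists of:

- a Borel state space, which includes the time variable;
- finitely many actions $a$, with Borel transition kernels $P^a$;
- a Borel set of terminal states, reached within a bounded number of steps;
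- a bounded Borel terminal cost $F$, of either sign;
- a bounded Borel function $G\ge0$ that vanishes on terminal states.

The positive values of $G$ are its *levels*. For a trajectory $(\xi_i)$, write $M=\max_iG(\xi_i)$ and $M_\tau=\max_{i<\tau}G(\xi_i)$, with $M_0=0$. We also write $F$ for the terminal cost incurred. Stopping times never exceed the terminal time.

Taking infima over all history-dependent policies, set

$$V_y(x)=\inf\mathbb E_x[(M-y)^++F],\qquad V^{[s]}(x)=\inf\mathbb E_x[sM+F],\qquad V=V_0=V^{[1]},$$

for $y,s\ge0$. Then $V_y=F$ on terminal states, and elsewhere

$$V_y(x)=(G(x)-y)^++\min_aP^aV_{y\vee G(x)}(x). \tag{3.1}$$

Hence these functions are Borel and the infima are attained by Borel policies. For every policy and stopping time $\tau$,

$$V-y\le V_y\le V,\qquad V(x)\le\mathbb E_x[M_\tau+V_{M_\tau}(\xi_\tau)]. \tag{3.2}$$

The last inequality is an equality under an optimal policy for $V(x)$. We fix such a policy and denote its expectation by $\mathbb E_x^*$. In particular,

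$$\mathbb E_x^*V(\xi_\tau)\le V(x). \tag{3.3}$$

Given an initial law, we write $\overline\varphi=\mathbb E\varphi(\xi_0)$. Controllers with $m$ modes are defined as in Section 2, with $q_0$ a Borel function of $\xi_0$.

We also use *stopped problems*. On arriving at $x$, one either stops and pays a terminal cost $\Psi(x)$, or continues and incurs $G(x)$. One of these options may be forbidden at $x$, and stopping is compulsory at terminal states. Splitting each state into a decision, a continuation and a terminal copy turns this into a chain problem.

The extra transitions are deterministic, so a controller for the stopped problem runs on the original chain with the same number of modes. When it stops, another controller can be started within the same update. Running controllers in succession therefore adds their numbers of modes.

*Definition 3.1.* Property $\mathbf P(L,m,\lambda)$ holds if, for every chain problem with $G\le B$ and every initial law, some controller with at most $m$ modes satisfies

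$$\mathbb E[M/\lambda+F]\le\overline V+Be^{-L}.$$

The factor $\lambda$ does not affect $F$. This is what allows successive stages to be combined without multiplying their losses.

**3.2. A rough bound without memory.**

**Lemma 3.2.** *Suppose $G\le B$ has $n\ge1$ levels, and let $\rho>0$. For every initial law, some controller with one mode satisfies*

$$\mathbb E[M/\lambda+F]\le\overline V+\rho,\qquad\text{where }\lambda=n\log(1+B/\rho).$$

*Proof.* Let $y_1<\dots<y_n$ be the levels, $y_0=0$, $S_k=\{G\ge y_k\}$ and $S_{n+1}=\emptyset$. By (3.1), there is a feedback $a_k$ with $P^{a_k}V_{y_k}=V_{y_k}$ at nonterminal states outside $S_{k+1}$. Moreover, $V_{y_{k-1}}=V_{y_k}+y_k-y_{k-1}$ on $S_k$.

We construct feedbacks $\pi_k$, prices $\kappa_k\ge0$ and functions $W_k$ such that:

(I1) $W_k=F$ on terminal states, and $W_k\le V_{y_k}+\kappa_k$ everywhere, with equality on $S_k$;

(I2) $P^{\pi_k}W_k\le W_k$ at nonterminal states outside $S_{k+1}$.

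Start with $(\pi_0,\kappa_0,W_0)=(a_0,0,V)$. At step $k$, for $c\in\mathbb R$, define $w_c=F$ on terminal states, $w_c=V_{y_k}+c$ on $S_k$, and

$$w_c=(V_{y_k}+c)\wedge P^{\pi_{k-1}}w_c\quad\text{elsewhere}.$$

Let $O_c\supset S_k$ be the set of nonterminal states where $w_c=V_{y_k}+c$. Let $p(c)$ be the probability of hitting $O_c$ under $\pi_{k-1}$. The function $w_c$ is an optimal stopping value, and stopping on $O_c$ is optimal. Hence $c\mapsto\overline{w_c}$ is concave, with supergradient $p(c)\in[0,1]$.

Put $c^*=\kappa_{k-1}+y_k-y_{k-1}$. Then $w_{c^*}=W_{k-1}$ on $S_k$, so $w_{c^*}\le W_{k-1}$ everywhere by (I2) and backward induction. Since

$$\int_{c^*-y_k/n}^{c^*}\frac{p(c)\,dc}{\overline{w_{c^*}}-\overline{w_c}+\rho/n}\le\log(1+B/\rho),$$

there is $\kappa_k\in[c^*-y_k/n,c^*]$ such that, with $W_k=w_{\kappa_k}$ and $p_k=p(\kappa_k)$,

$$y_kp_k\le\lambda\big(\overline{W_{k-1}}-\overline{W_k}+\rho/n\big). \tag{3.4}$$

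We have $\kappa_k\ge y_k-\sum_{j\le k}y_j/n\ge0$, and (I1) holds. Write $O^k=O_{\kappa_k}$, and let $\pi_k=a_k$ on $O^k$ and $\pi_k=\pi_{k-1}$ elsewhere. Off $O^k$, (I2) is an equality. On $O^k\setminus S_{k+1}$, we have $P^{a_k}W_k\le V_{y_k}+\kappa_k=W_k$.

Now use $\pi_n$. By (I2), $\mathbb EF\le\overline{W_n}$. If $k$ is the largest index for which $O^k$ is visited, then $M\le y_k$, and $\pi_{k-1}$ was followed until the first visit to $O^k$. This event has probability at most $p_k$. If no $O^k$ is visited, then $M=0$. So $\mathbb EM\le\sum_ky_kp_k$, and summing (3.4) concludes the proof. $\square$

**Lemma 3.3.** *For $L\ge1$, both $\mathbf P(L,L+4,e)$ and $\mathbf P(L,1,e(L+3)^2)$ hold.*

*Proof.* Round $G$ down to $\tilde G$ with values in $\{0\}\cup\{Be^{-j}:0\le j\le\lceil L\rceil+1\}$. This does not increase $V$, leaves at most $L+3$ levels, and gives $G\le e\tilde G+Be^{-L-1}$. For the first claim, store the running maximum of $\tilde G$ and act optimally. For the second, apply Lemma 3.2 with $\rho=Be^{-L-1}$. $\square$

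## 4. THE UPPER BOUND

The main step replaces $L$ by a power of its logarithm, at the price of about one unit in $\lambda$.

**Proposition 4.1.** *If $L$ exceeds an absolute constant and $1\le\lambda\le L$, then*

$$\mathbf P\big((\log L)^5,m,\lambda\big)\ \Longrightarrow\ \mathbf P\big(L,\ 6m+3,\ (\lambda+1)(1+7/\log L)\big).$$

The proof builds a function $Z$ of the state that indicates which levels currently matter. The trajectory is cut into phases in which $Z$ has a short range, and the hypothesis is used in each phase. The resulting error is proportional to $Z$, and it is recovered in a preliminary stage.

Until the end of Section 4.3 we assume the hypothesis of the proposition, take $L$ large, and put

$$\nu=\frac1{\log L},\quad\delta=L^{-2},\quad H=2L^2,\quad K=L^4,\quad\eta=L^{-8},$$

$$\theta=\frac1{\lambda+1},\qquad\theta'=\frac{1-\theta-2\nu}{\lambda}=\theta-\frac{2\nu}\lambda .$$

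Call a chain problem *rounded* if $G\le1$ and there are at most $L^2$ levels. For a rounded problem and any initial law, Lemma 3.2 applied to $KG$ gives a one-mode controller with

$$\mathbb E[M+F]\le\overline{V^{[K]}}+e^{-2L}. \tag{4.1}$$

**4.1. The scale function.** Consider a rounded problem. For each level $z$, define

$$\Gamma_z(x)=V(x)-\inf\mathbb E_x\big[KM_\tau+\big(V\wedge(V_z+\theta z)\big)(\xi_\tau)\big], \tag{4.2}$$

where the infimum is over policies and stopping times. This is the gain from an option to buy level $z$ at price $\theta z$, when costs incurred before the decision are charged $K$ times over. Taking $\tau=0$ shows $\Gamma_z\ge0$, and (3.2) gives $\Gamma_z\le z$. Set

$$Z=\delta^{-1}\big(V-V^{[1-\delta]}\big)+\sum_z\Gamma_z .$$

For a level $y$, replacing $G$ by $(G-y)^+$ gives another rounded problem, with value $V_y$. Let $Z_y$ be its scale function.

**Lemma 4.2.** *We have $0\le Z\le1+L^2$, and $Z=0$ on terminal states. Moreover:*

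*(a) $G(x)\le\mathbb E_x^*M\le Z(x)$ and $V^{[K]}\le V+KZ$;*

*(b) $V\le V_y+\theta y+Z$ if $y$ is a level or $y=0$;*

*(c) for every policy and stopping time,*
$$\mathbb E_xZ(\xi_\tau)\le Z(x)+H\big(\mathbb E_x[KM_\tau+V(\xi_\tau)]-V(x)\big);$$

*(d) $Z_y\le Z+H(K+1)y$ for every level $y$.*

*Proof.* The first assertions are immediate. Using the optimal policy for $V$ as a competitor in $V^{[1-\delta]}$ and $V^{[K]}$ gives (a). Taking $\tau=0$ in (4.2) gives (b).

Let $W$ be $V^{[1-\delta]}$ or one of the functions $V-\Gamma_z$. Concatenating policies gives $W(x)\le\mathbb E_x[KM_\tau+W(\xi_\tau)]$. Hence

$$\mathbb E_x(V-W)(\xi_\tau)\le(V-W)(x)+\big(\mathbb E_x[KM_\tau+V(\xi_\tau)]-V(x)\big).$$

The last bracket is nonnegative by (3.2). The weights in the definition of $Z$ sum to at most $H$, so (c) follows.

For (d), replace $G$ by $(G-y)^+$. Then $V$ does not increase, and $V^{[1-\delta]}$ decreases by at most $y$. The new levels are $z-y$ for $z>y$. The corresponding integrand in (4.2) is

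$$K(M_\tau-y)^++\big(V_y\wedge(V_z+\theta(z-y))\big)(\xi_\tau),$$

which is at least the old one minus $(K+1)y$. Summing gives (d). $\square$

**4.2. Decomposition into phases.**

**Lemma 4.3.** *For every rounded problem and initial law, some controller with $3m+1$ modes satisfies*

$$\mathbb E[\theta'M+F]\le\overline V+\eta\overline Z+2e^{-2L}.$$

*Proof.* Put $Q=\exp((\log L)^4)$ and $b_p=e^{-3L}Q^p$. Say that $x$ has *index* $p\ge0$ if $b_p\le Z(x)<b_{p+1}$. All indices are at most $L-1$. At a state of index $p$, set

$$\Phi=V+\eta(1-p/L)Z.$$

*Phase $p$* is the following stopped problem. Stopping is compulsory if $Z\notin[b_{p-1},b_{p+2})$, optional if $Z\in[b_{p+1},b_{p+2})$, and forbidden otherwise. The terminal cost is

$$\Psi_p=V^{[K]}\ \text{ on }\{Z<b_{p-1}\},\qquad\Psi_p=\Phi\ \text{ on }\{Z\ge b_{p+1}\}.$$

We claim that, in phase $p$ and from every state $x$ of index $p$,

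$$\inf\mathbb E_x[\lambda\theta'M_\tau+\Psi_p(\xi_\tau)]\le\Phi(x)-b_{p-1}. \tag{4.3}$$

*Step 1: choice of a stopping time.* Follow the optimal policy for $V(x)$. Put $z=Z(x)$, $\Theta=L^{20}$ and $r=\lfloor(\log L)^3/20\rfloor$. For $0\le i\le r$, let $c_i=b_{p+1}\Theta^i\le b_{p+2}$, and let $\tau_i$ be the first time at which $Z\notin[b_{p-1},c_i)$.

The numbers $\mu_i=\mathbb E_x^*M_{\tau_i}+z/\Theta$ are nondecreasing and lie in $[z/\Theta,2z]$ by Lemma 4.2(a). Since $(1-\nu)^{-r}>2\Theta$, some $i\ge1$ satisfies $\mu_i-\mu_{i-1}\le\nu\mu_i$. Take $\tau=\tau_i$ and $\mathcal E=\{Z(\xi_\tau)\ge c_i\}$.

By Lemma 4.2(c) and (3.3),

$$\mathbb E_x^*Z(\xi_\tau)\le z+HK\,\mathbb E_x^*M_\tau\le(1+HK)z. \tag{4.4}$$

Since $G\le Z$, we have $M_{\tau_{i-1}}\le c_{i-1}$. Markov's inequality then gives

$$\mathbb E_x^*[M_\tau1_{\mathcal E}]\le\mu_i-\mu_{i-1}+c_{i-1}\mathbb P_x^*(\mathcal E)\le\nu\,\mathbb E_x^*M_\tau+(HK+2)z/\Theta. \tag{4.5}$$

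*Step 2: proof of (4.3).* On $\mathcal E$ the exit state has index at least $p+1$. By (3.2),

$$\Psi_p(\xi_\tau)\le V_{M_\tau}(\xi_\tau)+M_\tau+\eta\Big(1-\frac{p+1}L\Big)Z(\xi_\tau).$$

Off $\mathcal E$ we have $Z(\xi_\tau)<b_{p-1}$. By Lemma 4.2(a) and (b),

$$\Psi_p(\xi_\tau)\le V_{M_\tau}(\xi_\tau)+\theta M_\tau+(K+1)b_{p-1}.$$

Take expectations, and use equality in (3.2), the bounds (4.4) and (4.5), and $b_{p-1}\le z/\Theta$. We obtain

$$\begin{aligned}\mathbb E_x^*[\lambda\theta'M_\tau+\Psi_p(\xi_\tau)]+b_{p-1}\le\Phi(x)&+(\lambda\theta'-1+\theta+\nu+\eta HK)\,\mathbb E_x^*M_\tau\\&+\Big(\frac{HK+K+4}\Theta-\frac\eta L\Big)z .\end{aligned}$$

The first coefficient equals $2L^{-2}-\nu<0$, and the second is also negative. This proves (4.3).

*Step 3: the controller.* Start in the phase given by the index of $\xi_0$. When phase $p$ stops with $Z\ge b_{p+1}$, enter the phase given by the current index, which exceeds $p$. When it stops with $Z<b_{p-1}$, enter a final stage. If $Z(\xi_0)<b_0$, enter the final stage at once.

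Design the phases in increasing order of $p$. The entry law of phase $p$ is then already determined. Apply $\mathbf P((\log L)^5,m,\lambda)$ to phase $p$ with this law, normalized, and with running cost $\lambda\theta'G$. This cost is at most $b_{p+2}$ on continuation states, and $b_{p+2}e^{-(\log L)^5}\le b_{p-1}$. By (4.3) we get an $m$-mode controller for the phase with

$$\mathbb E[\theta'M_\tau+\Psi_p(\text{exit state})]\le\mathbb E\,\Phi(\text{entry state}).$$

In the final stage use (4.1).

Weight these inequalities by the entry probabilities and add them. The intermediate values of $\Phi$ and $V^{[K]}$ cancel, and $M$ is at most the sum of the maxima over the stages. At an initial state with $Z<b_0$ we have $V^{[K]}\le V+Kb_0\le V+e^{-2L}$. This gives the stated inequality.

Finally, when phase $p$ continues at $x$, we have $b_{p-1}\le Z(x)<b_{p+2}$. So $p$ is determined by $x$ and $p\bmod3$. The phases therefore use $3m$ modes in total, and the final stage uses one. $\square$

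**4.3. Proof of Proposition 4.1.**

*Step 1: removing the term $\eta\overline Z$.* Consider a rounded problem and put $a=\overline V-\overline{V^{[1-\delta]}}$. We show that some controller with $6m+3$ modes satisfies

$$\mathbb E[\theta'M+F]\le\overline V+a+3e^{-2L}. \tag{4.6}$$

This is trivial if $G=0$. Otherwise choose a level $y$ maximizing $\overline{\Gamma_y}$, and call the maximum $\gamma$. Then $\overline Z\le L^2(a+\gamma)$. Define

$$\Psi=(V+\eta Z)\wedge(V_y+\theta'y+\eta Z_y).$$

Take a policy and a stopping time attaining the infimum in (4.2) for $z=y$. Let $\mathcal A$ be the event that $V_y+\theta y<V$ at $\xi_\tau$, and put $w=y\,\mathbb P(\mathcal A)$. By (3.2) and (4.2),

$$\mathbb E[KM_\tau+V(\xi_\tau)]-\overline V\le w-\gamma\le w.$$

Lemma 4.2(c) then gives $\mathbb EZ(\xi_\tau)\le\overline Z+Hw$. With Lemma 4.2(d) we get

$$\mathbb E[KM_\tau+\Psi(\xi_\tau)]\le\overline V-\gamma+\eta\overline Z+\Big(\eta H(K+2)-\frac{2\nu}\lambda\Big)w\le\overline V+a.$$

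The coefficient of $w$ is negative because $\lambda\le L$.

Apply (4.1) to the stopped problem with terminal cost $\Psi$, in which stopping is allowed everywhere. This gives a one-mode controller with

$$\mathbb E[M_\tau+\Psi(\xi_\tau)]\le\overline V+a+e^{-2L}.$$

When it stops, continue with the controller of Lemma 4.3 for $G$ or for $(G-y)^+$, according to which term attains the minimum in $\Psi$. Each of the two is designed for its own entry law. In the second case, the remaining maximum of $G$ is at most $y$ plus that of $(G-y)^+$. This proves (4.6) with $1+2(3m+1)$ modes.

*Step 2: general problems.* By scaling, assume $B=1$. Round $G$ down to $\tilde G$, using $0$ and the numbers $(1+\nu)^{-j}\ge e^{-2L}$, $j\ge0$. The new problem is rounded, and $G\le(1+\nu)\tilde G+2e^{-2L}$.

Let $\varphi(s)=\inf\mathbb E[s\tilde M+F]$, so that $\varphi(1)\le\overline V$. The numbers

$$a_i=\varphi(1)-\varphi(1-i\delta)+e^{-2L}$$

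lie in $[e^{-2L},2]$ for $0\le i\le1/\delta$. Hence $a_{i+1}\le2a_i$ for some $i\le4L$.

Apply Step 1 to $s\tilde G$, where $s=1-i\delta\ge1-\nu$. For this problem $a\le\varphi(s)-\varphi(s-\delta)\le a_i$. So (4.6) gives

$$\mathbb E[\theta's\tilde M+F]\le\varphi(s)+a_i+3e^{-2L}\le\overline V+4e^{-2L}.$$

Since $\theta'\ge\theta(1-4\nu)$, we have $\theta's/(1+\nu)\ge\theta/(1+7\nu)$ for large $L$. Returning to $G$, the total error is at most $6e^{-2L}\le e^{-L}$. $\square$

**4.4. Proof of Theorem 2.2.** Let $s_*$ be a large absolute constant, and set

$$s_0=s_*\vee\log^{(k+1)}(1/\varepsilon),\qquad s_{j+1}=e^{s_j},\qquad L_j=(6s_j)^5 .$$

Then $(\log L_{j+1})^5\le L_j$, $s_k\ge\log(1/\varepsilon)$ and $L_0^2\le C\log^{(k)}(1/\varepsilon)$.

Lemma 3.3 gives $\mathbf P(L_0,m_0,\lambda_0)$, where we take $(m_0,\lambda_0)=(L_0+4,e)$ for (i) and $(1,e(L_0+3)^2)$ for (ii). Define

$$m_{j+1}=6m_j+3,\qquad\lambda_{j+1}=(\lambda_j+1)(1+2/s_j).$$

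Since $s_j\ge2^js_*$, we have $\lambda_j\le2(\lambda_0+j)\le e^{s_j}\le L_{j+1}$. Proposition 4.1 therefore yields $\mathbf P(L_k,m_k,\lambda_k)$, with $m_k\le6^k(m_0+1)$ and

$$\lambda_k\le\lambda_0+k+\sum_{j<k}\frac{2(\lambda_j+1)}{s_j}\le k+C\lambda_0 .$$

Apply this to the chain $(i,X(t_i))$ with actions $U_N$, followed by one terminal state. Take $F=0$, $G=g$ for $i<N$, and $G=f\vee g$ for $i=N$. By backward induction its value is at most $v^N$. We obtain a controller with $m_k$ modes and $J^N\le\lambda_kv^N+\lambda_ke^{-L_k}$. Since $\lambda_ke^{-L_k}\le e^{-s_k}\le\varepsilon$, Lemma 2.1 gives $v_m\le(\lambda_k+1)\varepsilon$ for $m\ge m_k$. Both assertions follow. $\square$

*Remark 4.4.* The same bounds hold for every chain problem with $F=0$, $G\le1$ and $\overline V\le\varepsilon$. This includes the chains underlying semi-Lagrangian schemes with finitely many controls.

## 5. THE LOWER BOUND

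**5.1. A sequence of toll gates.** At a given state, a controller with $m$ modes can use at most $m$ actions. We exploit this by making many levels useful at once, each for a long time.

Fix an integer $D\ge3$ and put $\beta=4D^2$. Define

$$a_0=0,\qquad N_k=4m\,\beta^{a_{k-1}+1},\qquad a_k=a_{k-1}+N_k\quad(1\le k\le D),\qquad A=a_D.$$

Let $r(a)=1/(DN_k)$ for integers $a\in(a_{k-1},a_k]$, and $r(a)=0$ outside $[1,A]$. Thus $\sum_ar(a)=1$. Put $y_j=\beta^{-j}$ for $1\le j\le A$.

A traveller has type $s\in\{1,\dots,A\}$ with probability proportional to $\beta^s$. She incurs the toll $y_s$ and then passes the gates $t=s+1,\dots,2A$. At gate $t$ she chooses $j_t\in\{1,\dots,A\}$, incurs the toll $y_{j_t}$, and pays the rent

$$\sum_{i<j_t}r(t-i)\,y_i .$$

Let $\mathrm{Toll}$ be her largest toll and $\mathrm{Rent}$ her total rent. Note that $\mathrm{Rent}\le1$. If she always chooses $j_t=s$, then $\mathrm{Toll}+\mathrm{Rent}$ equals

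$$c_s=\sum_{i\le s}y_i\sum_{t>s}r(t-i).$$

Its mean $c$ lies in $[\beta^{-A},1]$.

**Lemma 5.1.** *Suppose that the choices of all types at gate $t$ lie in a set $I_t$ with at most $m$ elements. Then, for $1\le R\le D-1$,*

$$\mathbb E[\mathrm{Toll}+R\cdot\mathrm{Rent}]\ge(R+\Delta)\,c,\qquad\text{where }\Delta=\frac1{4D\beta^A}.$$

*Proof.* Let $\chi_{j,k}$ be the fraction of the gates $t\in(j+a_{k-1},j+a_k]$ at which $j\in I_t$. Counting pairs $(t,j)$ gives

$$\sum_j\chi_{j,k}\le2Am/N_k. \tag{5.1}$$

Fix a type $s$. Let $y_j$ be her largest toll, so $j\le s$, and put $E_s=y_j+R\cdot\mathrm{Rent}-Rc_s$. We have

$$\mathrm{Rent}\ge c_s-\sum_{i\le s}y_i\sum_{t>s,\ j_t\le i}r(t-i).$$

In the subtracted sum, the terms $i<j$ vanish and the terms $i>j$ total at most $2y_j/\beta$. The term $i=j$ involves only gates with $j\in I_t$. At most one block $(a_{k-1},a_k]$ satisfies $a_{k-1}<s-j<a_k$, so this term is at most

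$$\frac{y_j}D\Big(1+\sum_{k:\ a_{k-1}\ge s-j}\chi_{j,k}\Big).$$

Since $1-R/D-2R/\beta\ge1/(2D)$ and $\beta^sy_j=\beta^{s-j}\ge1$, it follows that

$$\beta^sE_s\ge\frac1{2D}-\sum_{k:\ a_{k-1}\ge s-j}\beta^{s-j}\chi_{j,k}.$$

Sum over $s$. Each $\chi_{j,k}$ receives a total coefficient of at most $2\beta^{a_{k-1}}$. By (5.1),

$$\sum_s\beta^sE_s\ge\frac A{2D}-\frac{DA}\beta=\frac A{4D}.$$

As $\sum_s\beta^s\le A\beta^A$, the mean of $E_s$ is at least $\Delta\ge\Delta c$. $\square$

**5.2. Iteration.** A *network* is a finite chain problem with $F=0$ and $G\le1$, whose states are arranged in consecutive layers. The first layer is a single state with $G=0$, and the last layer consists of the terminal states. Each nonterminal layer is of one of two kinds. In a *decision layer* the action selects the successor. In a *chance layer* the action has no effect. We insert states with a single successor and $G=0$ whenever this is needed to align layers.

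**Lemma 5.2.** *There are $\mu\in(0,1]$ and a network of value at most $\mu$ on which every $m$-mode controller has cost at least $(D-1)\mu$, with*

$$\log^*(1/\mu)\le D+2+\log^*(4D^2m).$$

*Proof.* Say that a network has *parameters* $(\mu,R)$ if its value is at most $\mu$ and every $m$-mode controller has cost at least $R\mu$. A single forced cost equal to $1$ gives parameters $(1,1)$. Put $\omega=\Delta/(2D)$.

Given a network with parameters $(\mu,R)$ and $R\le D-1$, place the gates in front of it, as follows.

- An initial chance move draws the type $s$. It leads, through a state with $G=\omega\mu y_s$, to gate $s+1$.
- Each gate is a single decision state with $G=0$, shared by all types.
- Choice $j$ leads to a chance state with $G=\omega\mu y_j$. From there, with probability $\omega$ times the rent due at this gate, the chain is diverted to the start of the old network. Otherwise it moves to the next gate, or terminates after the last one.

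Choosing $j_t=s$ and acting optimally after a diversion costs at most $\omega\mu c$.

Now fix an $m$-mode controller. Until a diversion, each type makes a deterministic sequence of choices, and these choices satisfy the hypothesis of Lemma 5.1. For each type, no diversion occurs with probability at least $1-\omega$. A diversion occurs with probability at least $(1-\omega)\,\omega\,\mathrm{Rent}$. After a diversion the expected maximum is at least $R\mu$, whatever the mode. The cost is therefore at least

$$(1-\omega)\,\omega\mu\,\mathbb E[\mathrm{Toll}+R\cdot\mathrm{Rent}]\ge(1-\omega)(R+\Delta)\,\omega\mu c\ge(R+\Delta/2)\,\omega\mu c .$$

So the new network has parameters $(\omega c\mu,R+\Delta/2)$. After $2(D-2)/\Delta\le1/\omega$ repetitions we reach $R=D-1$, with $\mu\ge(\omega c)^{1/\omega}$.

To estimate $\mu$, put $B=m\beta$ and $z_k=2(a_k+2)\log B$. The recursion for $a_k$ gives $a_k+2\le B^{a_{k-1}+2}$, and hence $z_k\le e^{z_{k-1}}$. Also $z_0\le B$. Both $1/\omega$ and $1/c$ are at most $B^{A+2}=e^{z_D/2}$. Thus $\log(1/\mu)\le z_De^{z_D/2}\le e^{z_D}$, which gives the stated bound. $\square$

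**5.3. Proof of Theorem 2.3.** We use the following lemma, proved in Appendix A.

**Lemma 5.3.** *Consider a network with value $w$, and let $w_m$ be its optimal cost over $m$-mode controllers. For every $\varrho>0$ there is a diffusion problem of the form described in Theorem 2.3 with $v\le w+\varrho$ and $\liminf_Nv_m^N\ge w_m-\varrho$.*

Take $D=\ell-\log^*(m\vee\ell)-5$. If $D<3$, the claimed lower bound is trivial, and we apply Lemma 5.3 to a network with $G=0$.

Otherwise $\log^*(4D^2m)\le\log^*(m\vee\ell)+2$. Lemma 5.2 then gives $\log^*(1/\mu)<\ell$, so $\mu>\varepsilon$. Add an initial chance move that enters the network with probability $(1-1/D)\varepsilon/\mu$ and otherwise ends at zero cost. Then

$$w<\varepsilon,\qquad w_m\ge\frac{(D-1)^2}D\,\varepsilon>(D-2)\,\varepsilon .$$

Lemma 5.3 with $\varrho$ small concludes the proof. $\square$

## APPENDIX A. PROOF OF LEMMA 5.3

It suffices to obtain errors $O(\varrho)$ for small $\varrho$, with constants depending only on the network. In a chance layer, "successor" means a successor of positive probability.

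*Step 1: construction.* Give each state $x$ a site $z_x=(-1,k_x)$, with distinct integers $k_x$, and a box $z_x+[-\frac14,\frac14]^2$. The diffusion starts at the site of the first state. Each transition between layers takes three periods, of lengths $\delta_1,\delta_2,\delta_3$. We choose $\delta_2$ first, then $\delta_1$, then $\delta_3$.

*Second period (selection).* Cut each box horizontally into one rectangle per successor.

- In a chance layer the drift is zero. The cuts are at the quantiles of $\mathcal N(k_x,\delta_2)$ corresponding to the transition probabilities.
- In a decision layer the drift is $u\,\zeta(t)e_2$, where $\zeta\ge0$ is smooth, supported inside the period, and has integral $1/8$. The cuts are such that the interior of each rectangle meets $z_x+[-\frac18,\frac18]e_2$.

Put $r_0=\varrho\sqrt{\delta_2}$. For $\delta_2$ small, the following hold up to probability $O(\varrho)$, from any point within $r_0$ of $z_x$. The path stays in the box under every control. In a chance layer, the rectangles are reached with the prescribed probabilities. In a decision layer, any given rectangle is reached by a suitable constant control.

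Remove thin strips along the cuts, leaving disjoint closed rectangles. By Girsanov's theorem, the laws under all controls have densities bounded in $L^2$ with respect to Wiener measure. So the strips can be chosen so thin that the period ends in them with probability at most $\varrho$, under every control.

*First period (mixing).* The drift is zero. Choose $\delta_1$ so small that a Brownian path oscillates by at most $r_0/3$ during this period with probability at least $1-\varrho$, and that $r_1:=\varrho\sqrt{\delta_1}\le r_0/3$.

*Third period (transport).* Choose a smooth vector field, compactly supported in $(0,1)\times\mathbb R^2$, whose flow does two things in turn.

1. Within $\{x_1<0\}$, it carries each rectangle into the disc of radius $r_1/2$ around the site of the corresponding successor $x'$.
2. It moves each such disc horizontally until its centre has abscissa $G(x')$, and then back.

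The first motion is obtained by contracting the rectangles into tiny disjoint discs and moving these, one at a time, along paths that avoid the others.

Use this field as the drift, rescaled to duration $\delta_3$. By Gronwall's lemma, the deviation from the flow is at most a constant, independent of $\delta_3$, times the Brownian oscillation over the period. Choose $\delta_3$ so that the deviation is at most $r_1/2$ with probability at least $1-\varrho$.

The resulting drift is smooth, bounded and Lipschitz. Let $T_i$ be the time at which layer $i$ is reached, and let $T$ be the last of these times. Let $\hat\xi_i$ be the state of layer $i$ whose site is within $r_1$ of $X(T_i)$. Under every control, outside an event of probability $O(\varrho)$, the $\hat\xi_i$ are defined and form a path of the network, and

$$\Big|\max_tg(X(t))-\max_iG(\hat\xi_i)\Big|\le r_1 .$$

Controls that are constant on each selection period reproduce an optimal policy of the network, up to $O(\varrho)$ in total variation. Hence $v\le w+O(\varrho)$.

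*Step 2: the position cannot serve as extra memory.* Fix an $m$-mode controller with $h\le\delta_1/2$. Let $s_i$ be the last grid time in $[T_i,T_i+\delta_1]$. Let $Y_i$ and $\hat q_i$ be the position and the mode at time $s_i$. The pair (position, mode) is Markov at grid times.

Given the past up to $T_i$, on $\{\hat\xi_i=x\}$, the law of $Y_i$ is within $\varrho$ in total variation of

$$\gamma_x=\mathcal N\big(z_x,(s_i-T_i)I\big),$$

because $|X(T_i)-z_x|\le\varrho\sqrt{\delta_1}$ and $s_i-T_i\ge\delta_1/2$. In a chance layer, whenever $|Y_i-z_x|\le2r_0/3$, the conditional law of $\hat\xi_{i+1}$ is within $O(\varrho)$ of the transition law of the network.

Consequently, up to $O(\varrho)$ in total variation, $(\hat\xi_i,Y_i,\hat q_i)$ is a Markov chain with the following transition from $(x,Y,q)$.

1. Draw a successor $x'$. In a chance layer use the network's law. In a decision layer use a law depending on $(x,Y,q)$.
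2. Draw $Y'$ from $\gamma_{x'}$.
3. Draw $q'$ from a law depending on $(x,Y,q,x',Y')$.

In the last transition only the first item is needed.

No state is visited twice. As in Kuhn's theorem [10], we may therefore draw in advance an independent point $Y_x\sim\gamma_x$ for each state, together with independent uniform variables that implement all decisions and mode updates. Conditionally on these draws, $(\hat\xi_i,\hat q_i)$ is the network driven by a deterministic controller with $m$ modes, whose cost is at least $w_m$. Thus $v_m^N\ge w_m-O(\varrho)$ for all large $N$. $\square$
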